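# OPTIMAL NASH REGRET IN FAIR VALUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the Nash regret of decentralized learning in Fair Value Games (FVGs) under unilateral-oracle feedback. For $n$ agents, $m\ge2$ tasks and $T\ge 2\min\{n,m\}$ rounds, it is $\widetilde\Theta(\min\{n,m\}^{1/3}T^{2/3})$ whenever $n$ exceeds a fixed power of $\log T$. The previous bound, $O((m+n^2\sqrt m)T^{2/3})$, needed public announcements and $O(mn)$ oracle calls per agent per round. Our algorithm needs no announcements, plays pure profiles, and has a final-iterate guarantee. The matching lower bound covers mixed policies and centralized learners. It shows that, even with two tasks and monotone submodular values, no method with polynomial constants and polynomially many calls per round can improve the exponent $2/3$.

## 1 INTRODUCTION

When robots or workers divide tasks among themselves, the worth of a team depends on who is in it and must usually be estimated from noisy evaluations. A fair value game models this by paying each agent what she adds to her team (Augustine et al., 2015). Nash regret measures how far from equilibrium the agents remain while they learn.

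Our starting point is the `OSD-FW` method of Anonymous (Submission 36085). Its main guarantee, Theorem 2 of that paper, gives Nash regret $O((m+n^2\sqrt m)T^{2/3})$ after substituting the variance bounds stated there. It requires announced auxiliary actions and oracle calls far from the played allocation. Without these, the bound proved there is $O(n^2mT^{3/4})$. That paper leaves final-iterate guarantees and all lower bounds open.

Write $R=\min\{n,m\}$. We prove three results.

1. A decentralized algorithm, `ABR`, has expected Nash regret $O((R\log(8nm))^{1/3}T^{2/3})$ under the weaker unilateral-oracle feedback. A variant needs only two oracle calls per agent per round (Theorem 1).
2. With a different tuning, play settles with high probability on a pure profile with Nash gap $\widetilde O((R/T)^{1/3})$ (Theorem 2).
3. Both rates are optimal in $n$, $m$ and $T$ together, up to logarithms (Theorem 3).

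The upper bounds have short proofs. Most of the work is in the lower bound, which must use submodular values and exclude every easily found *approximate mixed* equilibrium.

**Table 1:** Guarantees for FVGs with values in $[0,1]$. Here $\Lambda=2\log(8nm)$, and calls are per agent per round.

| Algorithm | Feedback | Calls | Nash regret |
|---|---|---|---|
| Dong et al. (2024) | bandit | none | $\mathrm{poly}(n,m)\,T^{4/5}$ |
| `OSD-FW`-A | unilateral | $O(m)$ | $O(n^2m\,T^{3/4})$ |
| `OSD-FW`-B | auxiliary draws | $O(mn)$ | $O((m+n^2\sqrt m)T^{2/3})$ |
| **`ABR`, all tasks** | unilateral | $2m$ | $O((R\Lambda)^{1/3}T^{2/3})$ |
| **`ABR`, one task** | unilateral | $2$ | $O((R\Lambda)^{1/3}T^{2/3}+\sqrt{m\Lambda T})$ |
| **Lower bound** | unilateral or bandit | | $\widetilde\Omega(R^{1/3}T^{2/3})$ |

## 2 RELATED WORK

`OSD-FW` adapts the one-sample Frank–Wolfe method of Zhang et al. (2020). For general potential games with bandit feedback, Dong et al. (2024) obtain $T^{4/5}$ Nash regret. Etesami (2026) studies high-probability guarantees in Markov $\alpha$-potential games.

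The closest algorithm to ours is the coordinate ascent of Song et al. (2021). It estimates deviations and then makes one improving move, as `ABR` does. In an FVG it outputs an $\varepsilon$-equilibrium after $\widetilde O(Rnm/\varepsilon^3)$ coordinated plays, while their lower bound has order $\varepsilon^{-2}$. `ABR` resolves conflicts through the observed allocation and keeps the estimates that a move does not affect. Its radii avoid a $\log T$ factor, in the spirit of Audibert & Bubeck (2009).

Lower bounds from hidden paths go back to Aldous (1983). Hubáček & Yogev (2020) embed such paths in continuous landscapes, with a valley leading back to the start. Babichenko & Rubinstein (2020) prove hardness of mixed equilibria in general potential games at very high precision. We borrow the valley, as well as their Gray-code counter, extra coordinate, locally uniform ascent directions, and representation of a real number by a group of agents. Making each link of a chain expensive through noise is familiar from Arjevani et al. (2023).

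Babaioff et al. (2018) show that an exact *pure* local optimum for two submodular valuations takes exponentially many queries. Making a set function submodular by adding a concave term is also standard (Narasimhan & Bilmes, 2005). The new ingredient here is a concave term whose strength varies with position, so that the accuracy of mixed equilibria is preserved up to logarithms (Lemma 2).

## 3 PROBLEM FORMULATION

Agent $i\in[n]$ picks a task from a nonempty set $S_i\subseteq[m]$. Let $N_j=\{i:j\in S_i\}$, and let $C_j(\mathbf s)$ be the coalition at task $j$ under profile $\mathbf s$.

**Definition 1.** An FVG has monotone submodular values $v_j:2^{N_j}\to[0,1]$ with $v_j(\emptyset)=0$, and utilities
$$u_i(j,\mathbf s_{-i})=v_j(C_j(\mathbf s)\cup\{i\})-v_j(C_j(\mathbf s)\setminus\{i\}).\tag{1}$$

For values in $[0,v_{\max}]$, all regret and gap bounds scale by $v_{\max}$. The *Nash gap* $\mathsf{NG}(\pi)\in[0,1]$ of a product policy $\pi$ is the largest expected gain from a unilateral deviation. The *Nash regret* is $\mathcal R^T=\sum_{t\le T}\mathsf{NG}(\pi^t)$. The following facts are standard.

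**Lemma 1.** *The function $\Phi(\mathbf s)=\sum_jv_j(C_j(\mathbf s))$ is an exact potential, and $0\le\Phi\le R$.*

*Proof.* The difference $\Phi(\mathbf s)-u_i(\mathbf s)=\sum_jv_j(C_j(\mathbf s)\setminus\{i\})$ does not depend on $s_i$. At most $R$ coalitions are nonempty. □

### 3.1 Decentralized online learning model

An oracle call at $(j,C)$ returns a fresh independent sample in $[0,1]$ with mean $v_j(C)$.

**Feedback models.** Under *unilateral-oracle* feedback, the played allocation is public, and each agent may sample (1) once for each feasible task, using two calls. To *probe* task $j$ means that every agent in $N_j$ takes this sample.

For the lower bound we allow more. A *centralized $q$-oracle learner* chooses a product policy each round and makes up to $q|N_j|$ calls to each $v_j$, adaptively and at arbitrary coalitions. With $q=4$ it can simulate bandit and unilateral-oracle feedback together. With $q=O(mn^2)$ it can simulate `OSD-FW`-B.

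### 3.2 ABR: anchored better response

The agents maintain an *anchor* profile $\mathbf a$ and a sample count $c_j$ for each task. Both can be computed from the observed allocations. Estimates are private.

Let $\mu=1$ if all tasks are probed in a round and $\mu=m$ if only one is. Given $\Lambda\ge4$, set
$$\varepsilon=3\max\{(R\Lambda/T)^{1/3},(\mu\Lambda/T)^{1/2}\},$$
and let $Q$ be the least power of $4$ that is at least $\max\{1,\Lambda/\varepsilon^2\}$.

For $c_j\ge1$, let $Q4^{-p}$ be the largest power of $4$ not exceeding $\min\{c_j,Q\}$. The estimate $\hat u_{ij}$ is the mean of agent $i$'s first $Q4^{-p}$ samples at task $j$, and its radius is $\mathrm{rad}(c_j)=3^p\varepsilon$. For $c_j=0$ the estimate is $0$ and the radius is infinite. *Resetting* a task discards its samples and sets its count to zero.

**Algorithm 1 (`ABR`).** Start from any anchor, with all tasks reset. In each round:

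1. Agent $i$ plays some $j\in S_i\setminus\{a_i\}$ satisfying
$$\hat u_{ij}-\mathrm{rad}(c_j)\ge\hat u_{i,a_i}+\mathrm{rad}(c_{a_i})+\varepsilon,$$
if there is one. Otherwise she plays $a_i$.
2. If anyone deviated, only the lowest-indexed deviation is written into the anchor. The two tasks it involves are reset. Call this round a *move*.
3. Otherwise the round is *quiet*. Probe all tasks, or, in the one-task variant, the first task with the smallest count.

**Interpretation.** By (1), a move changes the quantities being estimated at only two tasks. All other samples remain valid.

### 3.3 Convergence analysis

**Theorem 1.** *Take $\Lambda=2\log(8nm)$, and also reset all tasks every $\mu Q$ rounds. In every FVG,*
$$\mathbb E\,\mathcal R^T=O\big((R\Lambda)^{1/3}T^{2/3}+\sqrt{\mu\Lambda T}\big).$$

Since $\min\{T,\sqrt{\mu\Lambda T}\}\le(\mu\Lambda)^{1/3}T^{2/3}$, the second term can be dropped when $\mu=1$ or $m\le n$. Total exploitability is at most $n\,\mathsf{NG}$, so the theorem also improves the explicit Frank–Wolfe-gap bound of `OSD-FW`-B.

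**Theorem 2 (final iterate).** *Let $\varrho\in(0,1)$, take $\Lambda=2\log(4n(m+2T)/\varrho)$, and use no periodic resets. With probability at least $1-\varrho$, every profile played after round $8T/9$ has Nash gap at most $5\varepsilon$. If $\varepsilon\le1$, these profiles are all equal.*

### 3.4 Lower bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $q\ge1$, $m\ge2$, $T\ge\sqrt q\,R$ and $n\ge C\log^C(3qT)$. For every centralized $q$-oracle learner there is an FVG with $n$ agents, $m$ tasks and Bernoulli noise in which, with probability at least $1/2$,*
$$\min_{t\le T}\mathsf{NG}(\pi^t)\ \ge\ \frac{(R/(qT))^{1/3}}{C\log^C(3qT)}.$$

**Corollary 1.** *(a) In the range of Theorem 3 with $q=4$, the minimax expected Nash regret under unilateral-oracle feedback is $\widetilde\Theta(R^{1/3}T^{2/3})$.*

*(b) For no constant $c>0$ does a learner making $\mathrm{poly}(n)$ calls per round have Nash regret $\mathrm{poly}(n)\,T^{2/3-c}$ in all two-task FVGs.*

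*Proof.* Part (a) combines Theorems 1 and 3. For (b), take $n=\lceil\log^{C+1}T\rceil$ and let $T\to\infty$. □

**Interpretation.** In an approximate equilibrium, an agent may play a bad action with tiny probability. If she interacts strongly with another agent, this can cancel a small incentive and create an unintended equilibrium. We therefore use landscapes whose derivatives are everywhere comparable to the gain available at that point.

Fix a large integer $L$. A point $X'$ of a cube is *near* $X$ if $\|X'-X\|_\infty\le1/L$. A Lipschitz function $g$ *ascends at rate $a$* from $X$ towards $X^*$ if $\langle\nabla g(X'),X^*-X\rangle\ge a$ for almost every $X'$ near $X$. Descent is defined in the same way.

**Definition 2.** Let $d\le L$ and $\eta>0$. A *chain* on blocks $X_1,\dots,X_J\in[0,1]^d$ consists of a set $\mathcal E\subseteq[0,1]^{dJ}$ and Lipschitz functions $F_b,K_b$ of $(X_{b-1},X_b)$ for $b\in[J]$, with $X_0$ omitted, such that:

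- **(C1)** $\eta\le K_b\le1$, and $\|\nabla F_b\|_\infty,\|\nabla K_b\|_\infty\le LK_b$ almost everywhere.
- **(C2)** From every $X\notin\mathcal E$, the sum $\sum_bF_b$ ascends at rate $\max_bK_b(X)/L$ towards a point of the cube that differs from $X$ in one block.

**Lemma 2 (submodular realization).** *For sufficiently large $L$, each chain has an associated FVG with $J$ main tasks, $J$ additive tasks and at most $JL^{36}$ agents, and a map $\pi\mapsto X(\pi)$, such that:*

*(a) If $X(\pi)\notin\mathcal E$, then $\mathsf{NG}(\pi)\ge\eta L^{-54}$.*

*(b) The feasible sets, the additive tasks and the map depend only on $J,d,L$. Each main task $b$ has $|N_b|\le L^{36}$, and its nonempty coalitions have values in $[L^{-36},1/2]$.*

*(c) Each coalition $C$ at main task $b$ has a location $(X_{b-1},X_b)$ that does not depend on the chain. The location of $\emptyset$ is $(\mathbf 1,\mathbf 0)$. Suppose that near the locations of $C$ and $\emptyset$, two chains have equal $K_b$ and their $F_b$ differ by at most $\Delta$. Then their values $v_b(C)$ differ by at most $2L^{-14}\Delta$.*

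**Lemma 3 (hidden keys).** *Let $\ell$ be a sufficiently large integer, $L=\ell^5$, $k=6\ell$, $d=7k+1$ and $e^{-\ell/2}\le\eta\le L^{-24}$. Call a string in $\{0,1\}^{2k}$ with exactly $k$ ones a key. There exist an integer $H\in[1/(L\eta),1/\eta]$, a fixed rule by which each point of $[0,1]^d$ "names" at most six keys, and a chain for every key sequence $W_1,\dots,W_{JH}$, such that:*

*(a) If $X\in\mathcal E$, then $X_J$ names $W_{JH}$. The points $\mathbf 0$ and $\mathbf 1$ name no key.*

*(b) Suppose two sequences share their first $s<JH$ keys, and $(X_{b-1},X_b)$ names no later key of either. Near this point, the two functions $K_b$ agree and the two functions $F_b$ differ by at most $L\eta/2$. They can differ only if $b=\lfloor s/H\rfloor+1$ and, when $s\ge1$, the point names $W_s$.*

The learner must therefore find about $J/\eta$ keys in order, at a cost of about $1/(q\eta^2)$ rounds each. Appendix A contains the proofs.

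## 4 CONCLUSION

Under unilateral-oracle feedback, the optimal Nash regret in FVGs is $\min\{n,m\}^{1/3}T^{2/3}$ up to logarithms. Better-response dynamics attain it without announcements, and submodularity does not allow a faster rate.

The results have limits. The lower bound covers bandit feedback, but `ABR` needs the oracle, the public allocation and the horizon. For learners with much larger query budgets, the two bounds match only in the exponent of $T$. We do not determine the optimal dependence on $n$ for total exploitability. The power of the logarithm in Theorem 3 is large and has not been optimized.

## REFERENCES

Anonymous. Decentralized online learning with bandit feedback in fair value games. Submission 36085.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

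J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, D. Shiryaev. Dynamics of profit-sharing games. *Internet Mathematics*, 2015.

M. Babaioff, S. Dobzinski, S. Oren. Combinatorial auctions with endowment effect. arXiv:1805.10913, 2018.

Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660, 2020.

J. Dong, B. Wang, Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*, 2024.

S. R. Etesami. High-probability Nash regret for decentralized learning in Markov $\alpha$-potential games. arXiv:2609.14959, 2026.

P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM Journal on Computing*, 2020.

M. Narasimhan, J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. *UAI*, 2005.

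Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. *AISTATS*, 2020.

## A PROOFS

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A.1 Proof of Theorem 1

If $\varepsilon>1$, the claim follows from $\mathcal R^T\le T$. Otherwise $\Lambda\le\varepsilon^2Q\le4\Lambda$.

A *record* is the data of one task between consecutive resets. Let $M$ be the number of moves and $I=\lceil T/(\mu Q)\rceil$. There are at most $2M+mI$ records.

**Step 1 (errors).** Within a record the task's anchor coalition is fixed, so each agent's samples lie in $[-1,1]$ and have a constant mean. Let $Z\ge0$ be the largest amount by which an estimation error in the record exceeds its radius.

For $c$ samples and radius $r$, Hoeffding's inequality bounds the expected excess by
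$$\int_r^\infty2e^{-cx^2/2}\,dx\le\frac{2}{cr}e^{-cr^2/2}.$$
Sum over agents and over $(c,r)=(Q4^{-p},3^p\varepsilon)$. Conditionally on the history when the record opens,
$$\mathbb EZ\le\frac{2n\varepsilon}{\Lambda}\sum_{p\ge0}(4/3)^pe^{-\Lambda(9/4)^p/2}\le n\varepsilon e^{-\Lambda/2}=\frac{\varepsilon}{8m}.$$
We used $\Lambda\ge4$, which makes successive terms shrink by at least half. Summing over all records gives
$$\mathbb E\sum Z\le\frac{\varepsilon}{8m}(2\,\mathbb EM+mI).\tag{2}$$

**Step 2 (moves).** A move raises $\Phi(\mathbf a)$ by at least $\varepsilon-Z-Z'$, where $Z,Z'$ belong to the two records it closes. Each record closes at most once, so $\varepsilon M\le R+\sum Z$. By (2),
$$\mathbb EM\le2R/\varepsilon+I.\tag{3}$$

**Step 3 (quiet rounds).** In a quiet round every test fails. A deviation therefore gains at most $\varepsilon+4\,\mathrm{rad}(c_{\min})+Z+Z'$, where $c_{\min}=\min_jc_j$. Put $\varphi(c)=\min\{1,4(\mathrm{rad}(c)-\varepsilon)\}$. Then
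$$\mathsf{NG}(\mathbf a)\le5\varepsilon+\varphi(c_{\min})+\sum_{\text{open records}}Z,\tag{4}$$
and
$$\sum_{c\ge0}\varphi(c)\le1+\sum_{p\ge1}3Q4^{-p}\cdot4\varepsilon3^p=1+36\varepsilon Q.$$

Each integer $c$ equals $c_{\min}$ in at most $2M+\mu I$ quiet rounds. With one probe, each such round raises some record's count from $c$ to $c+1$. With all tasks probed, $c_{\min}$ increases in every quiet round and falls only at a move or a periodic reset.

**Step 4 (total).** A move costs at most $1$, and a record is open for at most $\mu Q$ rounds. Hence
$$\mathcal R^T\le M+5\varepsilon T+(2M+\mu I)(1+36\varepsilon Q)+\mu Q\sum Z.$$
Using (2), (3), $\varepsilon Q\ge1$ and $\mu I\le T/Q+\mu$, we obtain
$$\mathbb E\mathcal R^T=O\big(\varepsilon T+R\Lambda/\varepsilon^2+\mu\Lambda/\varepsilon\big).$$
Substituting $\varepsilon$ proves the theorem. □

### A.2 Proof of Theorem 2

Assume $\varepsilon\le1$, since otherwise the claim is trivial. A record has $Z>0$ with conditional probability at most $2n\sum_pe^{-\Lambda(9/4)^p/2}\le4ne^{-\Lambda/2}$. There are at most $m+2T$ records, so with probability at least $1-\varrho$ every $Z$ is zero. On this event $M\le R/\varepsilon$.

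By the count in Step 3, the number of rounds that are moves or have $c_{\min}<Q$ is at most
$$M+(2M+\mu)Q\le12R\Lambda/\varepsilon^3+4\mu\Lambda/\varepsilon^2\le8T/9.$$
After a quiet round with $c_{\min}\ge Q$, no estimate or radius changes, so all later rounds are quiet. Inequality (4) bounds their gap by $5\varepsilon$. □

### A.3 Proof of Lemma 2

**Step 1 (smoothing).** Let $\rho=1/(2L^2)$. Let $\xi$ have independent coordinates with a fixed smooth density compactly supported in $(0,1)$. Define $\tilde g(X)=\mathbb E\,g((1-\rho)X+\rho\xi)$, which uses only points near $X$.

Fix $b$ and put $\phi=\widetilde{\log K_b}$. The perturbation moves $(X_{b-1},X_b)$ by at most $1/L$ in $\ell_1$, so (C1) gives $|\phi-\log K_b|\le1$. Also $\log\eta\le\phi\le0$. Placing one derivative on the function and one on the density gives
$$|\partial_i\phi|\le L,\quad|\partial_{il}\phi|=O(L^3),\quad|\partial_i\tilde F_b|=O(L)e^\phi,\quad|\partial_{il}\tilde F_b|=O(L^3)e^\phi.\tag{5}$$

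**Step 2 (agents).** Agents come in groups of size $n_0=L^{34}$. Block $b$ has $d$ *data* groups and $2d+2$ *slack* groups. Its data agents choose between main tasks $b$ and $b+1$; for $b=J$, the second choice is additive task $J$. Its slack agents choose between main task $b$ and additive task $b$.

A group's coordinate is the fraction of its members at main task $b$. The data coordinates form $X_b$, and $X(\pi)$ is their expectation under $\pi$.

A coalition at main task $b$ determines a vector $z$ of at most $4d+2\le5L$ fractions, one for each eligible group. We read $z$ as $(\mathbf 1-X_{b-1},X_b,\text{slack})$, which defines the coalition's location. Reflecting coordinates preserves (5).

**Step 3 (submodularity).** Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x+x^2/2$ for $x\ge0$. Then $\psi''=\min\{e^x,1\}$ and $\psi''\le\psi'\le(1+x_+)\psi''$. Define
$$t=L^5\Big(\sum_iz_i-2d-1\Big),\qquad\Pi_b=\psi(\phi+t)+\psi(\phi-t)-2e^\phi,\qquad G_b=\tilde F_b-\Pi_b.$$
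Since $|t|\le3L^6$, we have $\psi'(\phi\pm t)=O(L^6)\psi''(\phi\pm t)$. Thus for all $i,l$, including $i=l$,
$$\partial_{il}\psi(\phi\pm t)=\psi''(\phi\pm t)(L^5\pm\partial_i\phi)(L^5\pm\partial_l\phi)+\psi'(\phi\pm t)\,\partial_{il}\phi\ \ge\ \tfrac12L^{10}\psi''(\phi\pm t).$$
One of the two numbers $\psi''(\phi\pm t)$ is at least $e^\phi$, whereas $|\partial_{il}(\tilde F_b+2e^\phi)|=O(L^3)e^\phi$. So every second partial of $G_b$ in $z$ is nonpositive, and $C\mapsto G_b(z(C))$ is submodular.

Put $Y_b=\psi'(\phi+t)+\psi'(\phi-t)$ and $V_b=\psi'(\phi+t)-\psi'(\phi-t)$. Because $\psi'$ is increasing, $V_b$ has the sign of $t$, and $|Y_b-2e^\phi|\le|V_b|$. Since $\partial_i\Pi_b=L^5V_b+(Y_b-2e^\phi)\partial_i\phi$, we get
$$\eta\le e^\phi\le Y_b\le|V_b|+2e^\phi,\qquad|\partial_i\Pi_b|\le2L^5|V_b|.\tag{6}$$
Direct differentiation, together with $Y_b\le4L^6$, also gives
$$|\partial_iG_b|\le L^{12},\qquad|\partial_{il}G_b|\le2L^{10}Y_b,\qquad|\partial_i\log Y_b|\le2L^5.\tag{7}$$

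**Step 4 (values).** Main task $b$ has value
$$v_b(C)=L^{-14}\big(G_b(z(C))-G_b(0)\big)+2L^{-36}|C|,$$
and each additive task has value $2L^{-36}|C|$. By (7), all marginals lie in $[L^{-36},3L^{-36}]$. At most $5L^{35}$ agents are eligible for a task, so all values are at most $15/L\le1/2$. This defines an FVG and proves (b). Part (c) holds because $\Pi_b$ depends on the chain only through $K_b$.

The linear terms sum to a constant over any allocation. Up to a constant, the potential is therefore $L^{-14}G$, where $G=\sum_bG_b$ is viewed as a function of all group coordinates.

**Step 5 (an improving coordinate).** Let $x$ be the vector of expected group coordinates under $\pi$, and suppose $X(\pi)\notin\mathcal E$. Put $Y=\max_bY_b(x)$. We find a feasible target towards which $G$ has derivative at least $L^{-3}Y$.

Suppose first that $|V_b|\ge L^{-8}Y$ for some $b$. Every slack partial of block $b$ equals $-L^5V_b$. If $t>0$, the slack coordinates sum to at least $1$, and we move them towards $\mathbf 0$. If $t<0$, their complements sum to at least $1$, and we move them towards $\mathbf 1$. The derivative is at least $L^5|V_b|\ge L^{-3}Y$.

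Otherwise (6) gives $\max_bK_b\ge Y/6$. Along the direction in (C2), $\sum_b\tilde F_b$ has derivative at least $(1-\rho)Y/(6L)$. At most two penalties $\Pi_b$ change, and by (6) their derivatives total at most $4L^{-2}Y$ in absolute value. The net derivative again exceeds $L^{-3}Y$.

In either case at most $2d+2\le L^2$ coordinates move. So some coordinate $i$ and some $y\in[0,1]$ satisfy
$$(y-x_i)\,\partial_iG(x)\ge L^{-5}Y.\tag{8}$$

**Step 6 (an improving agent).** Let agent $a$ in group $i$ choose her block's main task with probability $p_a$. Let $Z^a$ be the random vector of group coordinates, with her indicator replaced by an independent uniform variable on $[0,1]$. By Lemma 1, changing $p_a$ to $y$ gains her exactly
$$L^{-14}n_0^{-1}(y-p_a)\,\mathbb E\,\partial_iG(Z^a).\tag{9}$$

At most two terms $G_b$ involve coordinate $i$. For one of them, let $\Delta$ be the $\ell_1$ distance between $Z^a$ and $x$ on its at most $5L$ coordinates. By (7),
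$$|\partial_iG_b(Z^a)-\partial_iG_b(x)|\le2L^{10}Y\,\Delta\,e^{2L^5\Delta}.$$
Apart from one shift of at most $1/n_0$, each coordinate of $Z^a-x$ is a centred average $\zeta$ of $n_0$ independent indicators. Such an average satisfies $\mathbb E\zeta^2\le1/n_0$ and $\mathbb Ee^{s|\zeta|}\le2e^{s^2/(8n_0)}$. Convexity gives $\mathbb E\Delta^2=O(L^{-32})$ and $\mathbb Ee^{4L^5\Delta}=O(1)$. By Cauchy–Schwarz,
$$|\mathbb E\,\partial_iG(Z^a)-\partial_iG(x)|=O(L^{-6})Y.$$

The $p_a$ average to $x_i$. By (8), the average of (9) over the group is at least $L^{-48}(L^{-5}-O(L^{-6}))Y\ge\eta L^{-54}$. This proves (a). □

### A.4 Proof of Lemma 3

Set
$$\lambda=2\log\Big(1+\frac1{2\eta}\Big),\qquad\delta=\frac1{100\lambda},\qquad\theta=\frac1{100},\qquad H=\Big\lfloor\frac{\delta}{3(2k+1)\eta}\Big\rfloor.$$
Then $1\le\lambda\le\ell$, the integer $H$ lies in the stated range, and $2H+1\le2^k$.

Define a continuous step function by $\sigma(t)=0$ for $t\le0$, $\sigma(t)=\eta(e^{\lambda t}-1)$ on $[0,\frac12]$, and $\sigma(t)=1-\sigma(1-t)$ for $t\ge\frac12$. With $\omega=\min\{\sigma,1-\sigma\}$, almost everywhere
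$$\lambda\omega\le\sigma'=|\omega'|\le\lambda(\omega+\eta).\tag{10}$$
Steps 1–5 build one block from keys $w_1,\dots,w_H$.

**Step 1 (a tree in the cube).** Split $7k$ bits into a $k$-bit counter and three $2k$-bit registers, indexed modulo $3$. Let $w_0$ be a fixed key, and put $w_p=w_H$ for $H<p\le2H$.

For $0\le p\le2H$, *stage $p$* consists of the vertices such that:

- the counter shows the $p$th word of a Gray code;
- register $p$ holds $w_p$;
- at least one of the other two registers is zero.

Its *centre* has both other registers zero. Join every other vertex of the stage to the vertex obtained by erasing the last $1$ in its nonzero other register. Join stages $p$ and $p+1$ by the counter edge at which registers $p,p+1,p+2$ hold $w_p,w_{p+1},0$.

The result is a tree made of cube edges. Consecutive centres are at tree distance $2k+1$, and every vertex is within $2k$ of its centre. Let $o^-$ and $o^+$ be the first and last centres. For $v$ in stage $p$,
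$$|\mathrm{dist}(v,o^+)-(2H-p)(2k+1)|\le2k.\tag{11}$$

**Step 2 (walls and heights).** For $x\in[0,1]^{7k}$, let $D(x)$ be the $\ell_1$ distance to the union of the tree's edges, and let $v$ be a nearest cube vertex. The distance to any one edge is affine on the cube. Every edge at distance less than $\frac12$ from $x$ contains $v$.

Suppose $D(x)\le\frac14$ and $o\in\{o^-,o^+\}$. Let $\alpha=|x_i-v_i|$, where $i$ is the direction of the first edge on the tree path from $v$ to $o$; put $\alpha=0$ if $v=o$. Let $\beta=\|x-v\|_1-\alpha$, and define
$$g_o(x)=\mathrm{dist}(v,o)+\beta-\alpha\,\mathrm{clip}_{[-1,1]}(3-8\beta).$$

This is continuous where the rounding changes. Consider the middle of an edge from $v$ to the next vertex $v'$ towards $o$. Seen from $v$, we have $\alpha=\frac12$ and $\beta=D$. Seen from $v'$, we have $\beta\ge\frac12$ and $\alpha+\beta=\frac12+D$. Both formulas give $\mathrm{dist}(v,o)-\frac12+D$. Moreover,
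$$\partial_\beta g_o\ge1,\quad\|\nabla g_o\|_\infty\le5,\quad|g_o-\mathrm{dist}(v,o)|\le\tfrac34,\quad g_o\ge\min\{\tfrac12,\|x-o\|_1\}.$$

Define the wall and the two heights by
$$P=\sigma(20D-2),\qquad h^\pm=\eta\,(g_{o^\pm}-\theta)_+\,\mathrm{clip}_{[0,1]}(5-20D),$$
with $h^\pm=0$ when $D>\frac14$. The wall is $0$ for $D\le\frac1{10}$, equals $\frac12$ at $D=\frac18$, and is $1$ for $D\ge\frac3{20}$. The heights are Lipschitz. By the choice of $H$,
$$0\le h^\pm\le\delta,\qquad\|\nabla h^\pm\|_\infty\le5\eta+P,\tag{12}$$
and the gradient bound is $5\eta$ where $D<\frac15$.

**Step 3 (two directions).** Suppose $D(x)\le\frac18$. Each of the following holds for some target within $\ell_1$ distance $1$ of $x$.

*(i) $D$ descends at rate $D(x)$.*

Move towards $v$. At nearby points, $D$ is a minimum of affine functions that vanish at $v$ and are at least $D(x)$ at $x$.

*(ii) If $\|x-o^\pm\|_1\ge2\theta$, then $h^\pm$ descends at rate $\eta\theta$ while $P$ does not increase.*

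Write $o=o^\pm$. Nearby, $h^\pm=\eta(g_o-\theta)$. There are three cases.

- Some $x_i$ lies in $[0.4,0.6]$. All nearby points have the same nearest tree edge, and it has direction $i$. Move $x_i$ towards the endpoint closer to $o$. Then $D$ is constant and $g_o$ descends at rate $0.4$.
- No coordinate lies in that interval, and $\beta\ge\theta$. All nearby points round to $v$. Move the coordinates counted by $\beta$ towards $v$. Then $D$ does not increase and $g_o$ descends at rate $\theta$.
- No coordinate lies in that interval, and $\beta<\theta$. Then $v\ne o$, and nearby $D\le\beta<\frac1{10}$, so $P=0$. Move the coordinate counted by $\alpha$ towards the next vertex. Then $g_o$ descends at rate $\frac12$.

**Step 4 (one block).** A block is a pair $(x,c/5)$ with $c\in[0,5]$. Write $\sigma_j=\sigma(c-j)$ and $\omega_j=\omega(c-j)$ for $j=1,3$, and put $r=\|x-o^-\|_1$. Define
$$f=\frac{\eta}{10d}(1+c)(\theta-r)-\sigma_1(cP+h^-)+\sigma_3(2\delta+h^--h^+),$$
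$$\kappa=\eta+\sigma_1P+\omega_1h^-+\omega_3.$$
Ascent leads to $o^-$ while $c$ is small, raises $c$ there, and then follows the tree to $o^+$.

Call the first term of $f$ the *weak term*. Its value and its $c$-derivative are at most $\eta$ in absolute value, and its $x$-partials are at most $\eta/d$. From (10), (12) and $\sigma_3,\omega_1\le\sigma_1$, the product rule gives
$$|f|\le6,\qquad\eta\le\kappa\le2,\qquad\|\nabla f\|_\infty,\|\nabla\kappa\|_\infty=O(\lambda)\kappa.\tag{13}$$
Each of $\kappa$, $P+\eta$, $\sigma_3+\eta$ and $\omega_3+\eta$ changes by a factor $1+O(\lambda d/L)$ between nearby points.

We also have
$$f>1.8\delta\ \Longrightarrow\ D<\tfrac15\text{ and }v\text{ lies in a stage }p\ge H.\tag{14}$$
Indeed, if $\sigma_3=0$ then $f\le\eta$. Otherwise $f\le\eta-3P+2\delta-h^+$. Now $D\ge\frac15$ gives $P=1$, while $D<\frac15$ and $p<H$ give $h^+\ge\delta/4$ by (11).

Call the block *terminal* if $\|x-o^+\|_1<2\theta$ and $\sigma_3\ge1-10^7\eta$. There $\kappa=O(\eta)$ and $f\ge2\delta-O(\eta)\ge1.9\delta$.

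**Step 5 (ascent).** We show that $f$ ascends at rate $\Omega(\kappa/d)$ from every nonterminal point. To raise or lower $c$ means to move it towards $5$ or $0$.

1. *$r\le\theta/2$ and $c\le4$.* Nearby $P=h^-=0$, so $\kappa=\eta+\omega_3$ and $\partial_cf\ge\eta\theta/(40d)+\omega_3/100$. Raise $c$.

2. *Either $r>\theta/2$ and $c\le\frac12$, or $\theta/2<r<2\theta$ and $\sigma_3\le10^7\eta$.* Here $\kappa=O(\eta)$. Move $x$ towards $o^-$, so that the weak term ascends at rate $\eta\theta/(20d)$. In the first situation it is the only term. In the second, $P=0$, the term $-(\sigma_1-\sigma_3)h^-$ does not decrease, and $\sigma_3h^+$ changes at rate $O(\eta^2)$.

3. *$r\ge2\theta$ and $\frac12\le c\le\frac52$.* Nearby $\sigma_3=0$ and $-\partial_cf\ge\eta\theta/(20d)+\sigma_1P+\omega_1h^-$. Lower $c$.

These cases cover $c\le\frac52$. For $c>\frac52$ we have $\sigma_1=1$ and $\kappa=\eta+P+\omega_3$, and
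$$-\eta-P+\omega_3/100\ \le\ \partial_cf\ \le\ \eta-P+3/100.$$
Take the first of the following cases that applies.

4. *$P\ge\frac14$.* Lower $c$. The rate is $\Omega(1)$.

5. *$\omega_3\ge10^3(P+\eta)$.* Then $c<4$. Raise $c$. The rate is at least $\omega_3/200=\Omega(\kappa)$.

6. *$P\ge10^3\eta$.* Here $\kappa=O(P)$ and $\frac1{10}<D<\frac18$. Use direction (i). By (10), $-cP$ ascends at rate $3P$, while the other terms change at rate at most $6\eta$.

7. *Otherwise,* $P<10^3\eta$ and $\omega_3<10^7\eta$, so $\kappa=O(\eta)$. Choose the sign $-$ if $\sigma_3\le\frac12$ and $+$ otherwise. The terms of $f$ that depend on $x$ are the weak term, $-cP-h^\pm$, and a remainder $\omega_3(h^\pm-h^\mp)$. If $\|x-o^\pm\|_1\ge2\theta$, direction (ii) gives rate $\eta\theta-\eta/d-O(\eta^2)=\Omega(\eta)$. If not, then for the sign $-$ case 1 or 2 applies, and for the sign $+$ the point is terminal.

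**Step 6 (the chain).** Build $f_b,\kappa_b$ from the $b$th group of $H$ keys. For $1\le b<J$, put
$$\Gamma_b=\sigma(10f_b/\delta-18),\qquad\gamma_b=\omega(10f_b/\delta-18),$$
and let $\Gamma_0=1$ and $\gamma_0=\gamma_J=0$. A terminal block has $\Gamma_b=1$. Define
$$F_b=\Gamma_{b-1}(f_b+7),\qquad K_b=\eta+\tfrac14(\Gamma_{b-1}\kappa_b+\gamma_{b-1}\kappa_{b-1}),$$
and let $\mathcal E$ be the set where all blocks are terminal.

By (10) and (13), the partials of $\Gamma_{b-1}$ and $\gamma_{b-1}$ are $O(\lambda^3)(\gamma_{b-1}+\eta)\kappa_{b-1}=O(\lambda^3)K_b$. The partials of $F_b$ and $K_b$ are therefore $O(\lambda^3)K_b$, which proves (C1).

For (C2), put $a_b=(\Gamma_{b-1}+\gamma_b)\kappa_b$, so that $\max_bK_b\le\eta+\max_ba_b$. Terminal blocks have $a_b=O(\eta)$, and the first nonterminal block has $a_b\ge\eta$. Choose the nonterminal block $b$ with the largest $a_b$. Then $a_b\ge\eta$ and $\max_{b'}K_{b'}=O(a_b)$.

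By (10) and $f_{b+1}+7\ge1$, the gradient of $\sum_{b'}F_{b'}$ in block $b$ is almost everywhere $\nabla f_b$ times a scalar that is at least $\Gamma_{b-1}+\gamma_b$. This lower bound is at least $\eta/2$ at $X$, so it changes by a factor $1+O(\lambda^3d/L)=1+O(1/\ell)$ at nearby points. Step 5 now gives ascent at rate $\Omega(a_b/d)\ge\max_{b'}K_{b'}/L$.

**Step 7 (naming).** For a block $(x,c/5)$, choose by a fixed rule an edge of the whole cube nearest to $x$ in $\ell_1$. The block *names* the keys in the registers of that edge's endpoints. Part (a) follows, since $o^+$ holds its block's last key.

Suppose $x'$ is near $x$ and $D(x')<\frac14$ for some tree. The chosen edge is then within $\frac14+2d/L<\frac12$ of $x'$, so $x'$ rounds to one of its endpoints. If this vertex lies in stage $p$, say that the block *meets* stage $p$. In that case it names $w_p$. At points with $D\ge\frac14$, the functions $f$ and $\kappa$ do not depend on the keys.

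For (b), write $s=(b^*-1)H+p$ with $0\le p<H$. Blocks before $b^*$ have the same tree under both sequences. By hypothesis, block $b^*$ can meet only stages up to $p$, and later blocks only stage $0$. By (14), $\Gamma$ and $\gamma$ vanish nearby for these blocks. This settles $b<b^*$. It also settles $b>b^*$, where $F_b=0$ and $K_b=\eta$ under both sequences.

Now let $b=b^*$. A vertex that is met has the same incident edges in both trees, because an edge to stage $p+1$ would name $w_{p+1}$. It also has the same path to $o^-$. So $P$, $h^-$ and $K_b$ agree.

In stages below $p$, the distance and the next edge towards $o^+$ agree too, since consecutive centres are always at distance $2k+1$. In stage $p$, (11) shows that $h^+$, and hence $F_b$, differs by at most $(4k+2)\eta\le L\eta/2$.

A difference therefore requires both that stage $p$ is met and that $\Gamma_{b-1}>0$. If $p\ge1$, the first condition names $W_s$. If $p=0$ and $s\ge1$, the second names $W_s$, by (14). □

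### A.5 Proof of Theorem 3

**Step 1 (the random game).** Let $\ell=\lceil\log(qT)\rceil+\ell_0$ for a large absolute integer $\ell_0$. Put $L=\ell^5$ and
$$J=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac{n-1}{L^{36}}\Big\rfloor\Big\},\qquad\eta=\Big(\frac J{qT}\Big)^{1/3}L^{-24}.$$
For $C$ large, $J\ge1$ and $R/(4L^{36})\le J\le R$, and $\eta$ lies in the range of Lemma 3.

Draw $\bar s=JH$ keys independently and uniformly, and apply Lemmas 3 and 2. Give any leftover tasks value zero. Make the leftover agents eligible only for those tasks and one additive task, with fixed weights that bring its largest value to $1$. This changes no other agent's utility. All oracle replies are Bernoulli.

A call to a main task names the keys named by its location, and a policy $\pi$ names those named by $X_J(\pi)$. Over $T$ rounds, at most $18qL^{36}JT$ keys are named. There are at least $2^{6\ell}$ keys. So if the transcript is independent of some of the drawn keys, it names any of them with probability at most
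$$18qL^{36}JT\,\bar s\,2^{-6\ell}\le18L^{36}e^{3.5\ell}2^{-6\ell}\le\tfrac18.\tag{15}$$

**Step 2 (each key takes time).** Let $t_0=1$. For $s\ge1$, let $t_s$ be the first round in which one of $W_s,\dots,W_{\bar s}$ is named, with $t_s=\infty$ if this does not happen by round $T$. Put
$$\tau=\big\lfloor1/(64qL^{46}\eta^2)\big\rfloor.$$
The hypothesis $T\ge\sqrt q\,R$ gives $qL^{46}\eta^2\le L^{-2}$, so $\tau\ge1$. We claim that
$$\mathbb P(t_{s+1}<t_s+\tau)\le\tfrac14\qquad(0\le s<\bar s).\tag{16}$$

Define a reference oracle. It answers a call as the game with keys $(W_1,\dots,W_s,w,\dots,w)$ would, where $w$ is the lexicographically first key that the call does not name. Its transcript is independent of $W_{s+1},\dots,W_{\bar s}$. By (15), the event in (16) has probability at most $\frac18$ under this oracle.

Now condition on all keys and on the learner's internal randomness. Stop both the true and the reference experiment as soon as a key of index above $s$ is named, before any reply, or else at the end of round $\min\{T,t_s+\tau-1\}$. The stopped transcript determines the event in (16).

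By Lemmas 2(c) and 3, the reply distributions differ only at one main task, and only from round $t_s$ onwards. This involves at most $qL^{36}\tau$ calls. For each, the two means $p,p'$ differ by at most $L^{-13}\eta$. By Lemma 2(b), the Kullback–Leibler divergence of one reply is at most
$$\frac{(p-p')^2}{p'(1-p')}\le2L^{10}\eta^2.$$
The chain rule bounds the divergence between the stopped transcripts by $2qL^{46}\eta^2\tau\le\frac1{32}$. By Pinsker's inequality their total variation distance is at most $\frac18$. Averaging over the conditioning proves (16).

**Step 3 (conclusion).** Since $H\ge1/(L\eta)$,
$$\bar s\,\tau\ge\frac{J}{128\,qL^{47}\eta^3}=\frac{TL^{25}}{128}\ge2T.$$
If $t_{\bar s}\le T$, at most $\bar s/2$ of the increments $t_{s+1}-t_s$ can reach $\tau$. At least half of the events in (16) must then occur. Markov's inequality gives $\mathbb P(t_{\bar s}\le T)\le\frac12$, and this bound therefore holds for some fixed key sequence.

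When $t_{\bar s}>T$, no played policy has $X(\pi^t)\in\mathcal E$, by Lemma 3(a). Lemma 2(a) then gives, for every $t\le T$,
$$\mathsf{NG}(\pi^t)\ge\eta L^{-54}\ge\Big(\frac R{qT}\Big)^{1/3}L^{-91}.$$
Since $L=O(\log^5(3qT))$, the theorem follows. □
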